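# The Value Initialization Sets the Critical Exponent of Benign Overfitting in Two-Layer Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing theory for two-layer transformers places the boundary between benign and harmful overfitting at $N\cdot\mathrm{SNR}^2\asymp1$, where $N$ is the sample size and SNR is the signal-to-noise ratio. We ask how this boundary depends on the initialization of the value matrix, and show that its exponent varies continuously. For an explicit multiple $\beta>1$ of the initialization variance, gradient flow on a wide transformer has the critical line

$$\big(N/\sqrt{\log N}\big)^{\beta}\cdot\mathrm{SNR}^2\asymp1$$

at every label-flipping rate $\alpha<1/2$. Above the line, the model interpolates with test error $\alpha+o(1)$. Below it, the error is $1/2+o(1)$. On the line, the error does not concentrate: for any $\alpha>0$, with probability bounded away from zero, two mislabeled samples make the model learn the opposite of the Bayes classifier.

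## 1 Introduction

Over-parameterized networks can fit corrupted labels and still predict almost optimally. This is called benign overfitting (Bartlett et al., 2020). Zhang, Wu, Li and Liu (2025) study it for a two-layer transformer with one signal token, one noise token and flipped labels. They classify $N\cdot\mathrm{SNR}^2\gtrsim1$ as benign and $N\cdot\mathrm{SNR}^2\lesssim1$ as harmful.

Their work singles out the initialization variance $\sigma_v^2$ of the value matrix. Their final error bound improves as $\sigma_v$ decreases, and one of their experiments looks for its best value. Their critical line, however, does not involve $\sigma_v$. We therefore ask: *at what scale does $\sigma_v$ begin to move the critical line, and where does the line go?*

**Our contributions.**

- We identify the relevant parameter, $\beta=2m_k\sigma_k^2\sigma_v^2\sigma_p^2d\,\|\mu\|^2$, and determine the critical line for every $\beta>1$, including its logarithmic factor. The initial outputs are still $o(1)$ at this scale.
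- We divide benign training into three stages and locate the onset of generalization up to logarithmic factors.
- We show that on the critical line, Bayes-optimal prediction, near-random guessing and reversed prediction all have non-vanishing probability.
- We trace these effects to heavy-tailed *holding times*, during which individual samples attend to the signal.

## 2 Related Work

**Benign overfitting in convolutional networks.** Cao et al. (2022) developed the signal-noise decomposition that we use. Kou et al. (2023) added label flips and showed that two-layer ReLU CNNs have their threshold at $N\|\mu\|^4\asymp\sigma_p^4d$.

**Benign overfitting in transformers.** Jiang et al. (2024) obtained the line $N\cdot\mathrm{SNR}^2\asymp1$ for the test loss without label noise. We follow them in using wide query and key matrices and in tracking scalar token values. Magen et al. (2024) obtained the same line for max-margin single-head attention. Sakamoto and Sato (2025) proved benign overfitting and delayed generalization with a fixed head already aligned with the signals. The function $2h+2\sinh h$, which integrates the softmax dynamics, also appears in their analysis.

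**Softmax dynamics and random traps.** In a model with a single target, Varre et al. (2026) showed that attention converges to the token with the largest initial value. Our tokens have very unequal norms, so an initial lead can be lost, and its duration is what matters. Vashisht and Ramaswamy (2026) showed that factorization rescales the attention learning rate and that logits can grow quadratically in the values. Sums of waiting times dominated by their largest terms are familiar from the trap model of Bouchaud (1992).

## 3 Problem Setup

**Notation.** Limits are taken as $N\to\infty$, and "with high probability" means with probability $1-o(1)$. Constants may depend on the quantities held fixed in Assumption 4.1. We write $e^{\pm\delta}$ for a number in $[e^{-\delta},e^{\delta}]$, and $\varphi(x)=1/(1+e^{-x})$.

**Definition 3.1 (Data Generation Model).** Let $\mu_+,\mu_-\in\mathbb R^d$ be orthogonal, with common norm $\|\mu\|$. Draw the true label $\hat y$ uniformly from $\{\pm1\}$ and flip it with probability $\alpha$ to obtain $y$. The input is $X=(\mu_{\hat y},\xi)^\top\in\mathbb R^{2\times d}$, with independent noise $\xi\sim\mathcal N(0,\sigma_p^2I_d)$.

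The signal follows the true label, so the Bayes error is $\alpha$. We set $\mathrm{SNR}=\|\mu\|/(\sigma_p\sqrt d)$.

**Two-layer transformer.** With $\mathcal S$ the row-wise softmax,

$$f(X)=\mathbf 1^\top\mathcal S(XW_QW_K^\top X^\top)\,XW_V\upsilon .$$

Here $W_Q,W_K\in\mathbb R^{d\times m_k}$, $W_V\in\mathbb R^{d\times m_v}$, and $\upsilon$ is a fixed unit vector. The initial entries are independent, with law $\mathcal N(0,\sigma_k^2)$ in $W_Q,W_K$ and $\mathcal N(0,\sigma_v^2)$ in $W_V$. Define

$$\Gamma=\sqrt{2m_k}\,\sigma_k\|\mu\|,\qquad \beta=\Gamma^2\sigma_v^2\sigma_p^2d,\qquad \kappa=\big(N/\sqrt{\log N}\big)^\beta\,\mathrm{SNR}^2 .$$

**Training algorithm.** Given $N$ independent samples, all three matrices follow gradient flow on

$$L_S=\frac1N\sum_i\ell(y_if(X_i)),\qquad \ell(z)=\log(1+e^{-z}).$$

Our time $t$ is the gradient-flow time multiplied by $\Gamma\sigma_p^2d/(2N)$. The test error is $\mathrm{err}(t)=\mathbb P(yf(X)\le0)$. The clean test loss is $L_{\mathcal D}(t)=\mathbb E\,\ell(\hat yf(X))$.

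## 4 Main Results

**Assumption 4.1.**

1. The rate $\alpha\in[0,1/2)$ is fixed, and $d\le N^{O(1)}$.
2. $N\cdot\mathrm{SNR}^2\le\log^{-6}N$.
3. $N^2\le\Gamma\le\|\mu\|/(N\sigma_p)$.
4. $\sigma_k^2\sigma_p^2d\sqrt{m_k}\le N^{-2}$.
5. Either $\beta>1$ is fixed, or $\beta\in[0,1]$, in which case it may depend on $N$.
6. The target loss is $\epsilon\le N^{-2}$. Training stops at $T_{\max}=N^M$, where $M$ is fixed and $T_{\max}\ge T_3:=\Gamma/(\epsilon\,\mathrm{SNR}^2)$.

Condition 2 places us inside the region previously classified as harmful. Conditions 3 and 4 describe a wide attention layer that starts almost uniform, on nearly orthogonal tokens. All statements below are uniform over the indicated times $t\le T_{\max}$.

**Theorem 4.2 (Benign overfitting).** *Under Assumption 4.1, let $\beta>1$ and $\kappa\to\infty$. With high probability:*

- **(Phase 1: Holding)** *For $t\le T_1:=(N\,\mathrm{SNR}^2\log^4N)^{-\beta/(\beta-1)}$, we have $\mathrm{err}(t)=1/2+o(1)$.*
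- **(Phase 2: Signal learning)** *For $t\ge T_2:=(N\,\mathrm{SNR}^2\log^{-3}N)^{-\beta/(\beta-1)}$, we have $\mathrm{err}(t)=\alpha+o(1)$.*
- **(Phase 3: Convergence)** *For $t\ge T_3$, we also have $L_S(t)\le\epsilon$ and $L_{\mathcal D}(t)=o(1)$.*

Here $T_2\le T_3$, because $\kappa\ge1$ gives $T_2\le\mathrm{SNR}^{-2}\log^{O(1)}N$. Since $\epsilon\le N^{-2}$, every training label is fitted in Phase 3.

**Theorem 4.3 (Harmful overfitting).** *Under Assumption 4.1, suppose that $\beta\le1$, or that $\beta>1$ and $\kappa\to0$. With high probability, for $t\ge T_3$,*

$$L_S(t)\le\epsilon,\qquad L_{\mathcal D}(t)=\log2+o(1).$$

*If $\beta$ is bounded away from zero, or if $N\|\mu\|^4\le\sigma_p^4d$, then also $\mathrm{err}(t)=1/2+o(1)$.*

**Theorem 4.4 (The critical line).** *Under Assumption 4.1, let $\beta>1$, $\alpha>0$ and $\kappa=\Theta(1)$. Fix $\zeta>0$. For each of the following outcomes, the probability that it holds for all $t\ge T_3$, together with $L_S(t)\le\epsilon$, is bounded away from zero:*

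$$\mathrm{err}(t)=\alpha+o(1),\qquad |\mathrm{err}(t)-\tfrac12|\le\zeta,\qquad \mathrm{err}(t)=1-\alpha-o(1).$$

In particular, when $\mathrm{SNR}^2=N^{-\gamma}$ with $\gamma>1$, the initialization has the sharp threshold

$$\sigma_v^2=\frac{\gamma}{2m_k\sigma_k^2\sigma_p^2d\,\|\mu\|^2}.$$

### 4.1 Comparison with Prior Works

At low SNR, the conditions of Jiang et al. (2024) force $\beta=\tilde O(\mathrm{SNR}^2)$, so the dependence on $\beta$ is invisible there. Our theorems show that the exponent 1 in their line, and in that of Zhang et al. (2025), depends on the initialization. The benign results of Kou et al., Magen et al., and Sakamoto and Sato need a small flipping rate, while ours allow every $\alpha<1/2$.

Our benign region also extends below the CNN threshold of Kou et al. For $\gamma>7$, take

$$\|\mu\|=\sigma_pN^3,\qquad d=N^{\gamma+6},\qquad\Gamma=N^2,\qquad m_k=N^{2\gamma+12}.$$

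Then Conditions 1–4 hold and $N\|\mu\|^4\ll\sigma_p^4d$. The final error tends to $1/2$ for every fixed $\beta<\gamma$, including $\sigma_v=0$, and to $\alpha$ for every fixed $\beta>\gamma$. Thus $\|\mu\|/\sigma_p$ may be an arbitrarily small power of $d$. Sakamoto and Sato need at least $d^{3/8}$, even with a pretrained head.

## 5 Proof Techniques

Rescaling the data and the weights leaves $f,\Gamma,\beta$ and $t$ unchanged, so we assume $\sigma_p^2d=1$. Put

$$\rho=\mathrm{SNR}^2=\|\mu\|^2,\qquad\Lambda=\log N,\qquad\delta=\Lambda^{-3}.$$

Then $N\rho\le\Lambda^{-6}$ and $\sqrt{\rho d}\ge N\Gamma\ge N^3$. The lemmas below hold on a single event of high probability. They are proved in the appendix.

### 5.1 Key Technique 1: Reduction to Scalar Dynamics

Let $u=\Gamma W_V\upsilon$. For sample $i$, write $\mu_i=\mu_{\hat y_i}$, $k_i=\mu_i-\xi_i$ and $s_i=y_i\hat y_i$. Its attention logits, total attention on the signal, and value gap are

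$$w_i=\mu_i^\top W_QW_K^\top k_i,\quad z_i=\xi_i^\top W_QW_K^\top k_i,\quad P_i=\varphi(w_i)+\varphi(z_i),\quad\Delta_i=y_i\langle u,k_i\rangle .$$

Its margin $m_i=y_if(X_i)$ satisfies

$$\Gamma m_i=P_i\,y_i\langle u,\mu_i\rangle+(2-P_i)\,y_i\langle u,\xi_i\rangle.\tag{1}$$

Let $v_i=-y_i\langle u(0),\xi_i\rangle\sqrt{\beta d}/\|u(0)\|$, with $v_i=0$ if $\beta=0$. These variables are i.i.d. $\mathcal N(0,\beta)$ and independent of the labels. With $g_i=2\varphi(-m_i)$, define

$$\dot\theta_i=g_i,\quad \dot J_i=g_iP_i,\quad \dot b_i=g_i(2-P_i),\quad \dot H_i=g_i\Delta_i\varphi'(w_i),\quad \rho\dot Z_i=g_i\Delta_i\varphi'(z_i).$$

All start at zero except $b_i(0)=-v_i$. Note that

$$2\theta_i=J_i+b_i+v_i.\tag{2}$$

A *group* $(c,s)$ consists of the samples with $\hat y_i=c$ and $s_i=s$. Its *pull* is the nondecreasing function $D_{c,s}=\rho\sum_{i\in(c,s)}J_i$. Set $a_c=D_{c,+}-D_{c,-}$.

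**Lemma 5.1 (Reduction).** *On $[0,T_{\max}]$, we have $|a_c|,|b_i|=O(\Gamma\Lambda)$ and*

$$|c\langle u,\mu_c\rangle-a_c|,\ \ |y_i\langle u,\xi_i\rangle-b_i|,\ \ |w_i-H_i|,\ \ |z_i-Z_i|\ \le\ \delta.\tag{3}$$

**Lemma 5.2 (Loss and error).**

*(a) If each class has a group whose pull stays $O(\Lambda^2)$, then $L_S(t)\le\Gamma/(\rho t)$. In particular, for $t\ge T_3$ we have $L_S\le\epsilon$ and all $m_i\ge\Lambda/2$.*

*(b) We have $\sqrt\beta/2\le\|u\|/\sqrt d\le\sqrt\beta+o(1)$. A test point has total signal attention $P\in[1/3,5/3]$ with probability $1-o(1)$.*

*(c) The test error on class $c$ is $\alpha+o(1)$ if $a_c\to\infty$, and $1-\alpha-o(1)$ if $a_c\to-\infty$. Whenever $u\ne0$, it equals $\frac12+O(|\langle u,\mu_c\rangle|\sqrt d/\|u\|)+o(1)$.*

### 5.2 Key Technique 2: Holding Times

We first describe the mechanism informally. If $v_i$ is large and $a_c\approx0$, the noise token initially predicts the wrong label, so attention leaves it. This slows the correction of its value. One finds $dH_i/db_i\approx-b_i$, so the logit rises to about $v_i^2/2$ before it returns.

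This suggests the holding time

$$\tau_i=\tau(v_i),\qquad\tau(v)=\sqrt{2\pi}\,e^{v^2/2-1}\,\mathbf 1\{v>0\}.$$

Its tail has index $1/\beta$. For $\beta>1$, the largest holding time has order $\tau_*=(N/\sqrt\Lambda)^\beta$, and $\kappa=\rho\tau_*$ is the order of the pull that this one sample supplies.

To control the feedback through $a_c$, let $\nu=(1-1/\beta)/2$ and use the envelope

$$A(t)=\delta+\eta\min\{1,t/\tau_0\}^\nu,\qquad 0\le\eta\le\eta_0,\quad\tau_0\ge N.$$

Here $\eta_0$ is a small constant. When $\eta=0$, we simply have $A\equiv\delta$, and we allow $\tau_0=\infty$ and $\beta\le1$.

**Lemma 5.3 (Holding times).** *Let sample $i$ belong to class $c$.*

*(a) Suppose $\tau_i\le\tau_0$ and $s_ia_c\le A$ on $[0,t]$. On that interval,*

$$J_i\le(2+O(\eta)+o(1))\tau_i+O(\Lambda).$$

*Moreover, for $r\ge0$, the inequality $b_i<-r$ implies $\theta_i\le\tau_ie^{-r^2/2}+O(\Lambda)$.*

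*(b) Suppose $s_ia_c\ge-\delta$ on $[0,t]$. On that interval, $b_i\le\Lambda$ as long as $\theta_i\le(1-o(1))\tau_i-O(\Lambda)$.*

The matching leading constants in (a) and (b) are what allow $\alpha$ arbitrarily close to $1/2$.

### 5.3 Key Technique 3: Light Groups and Anchors

**Lemma 5.4 (Light groups).** *If a group satisfies $\max_i\tau_i\le\tau_0$ and $8\rho\tau_0^\nu\sum_i\tau_i^{1-\nu}\le\eta$, then its pull is at most $A(t)$ on $[0,T_{\max}]$.*

**Lemma 5.5 (Anchors).** *Let sample $i$ in group $(c,s)$ have $\tau_i\ge\tau_0$. Suppose that $D_{c,-s}\le\bar D$ and $\rho\tau_0\ge C_1(1+\bar D)$, where $C_1$ is a large constant. Suppose also that either $sa_c\ge-\delta$ throughout, or $D_{c,-s}\le A$ throughout. Then $b_i\le1$ on $[0,T_{\max}]$.*

We call such a sample an *anchor*. Its label can only be fitted through the signal. Indeed, (1) and (3) give

$$m_i\ge\Lambda/2\quad\Longrightarrow\quad s\,a_c\ge\Gamma\Lambda/5.\tag{4}$$

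## Conclusion

The value initialization determines the exponent of the critical line through the tail of the holding times. On that line, one sample per class can decide what the transformer learns. Our results are asymptotic and concern gradient flow, two tokens, a fixed output vector and a very wide attention layer. We report no experiments. Moderate widths, and the full limit law of the error at criticality, remain open.

## A Basic Inequalities

**Softmax coordinates.** Let

$$F(h)=2h+2\sinh h,\qquad\psi(x)=\varphi(-F^{-1}(x)),\qquad U(x)=\int_0^x\psi .$$

Then $F'=1/\varphi'$, the function $\psi$ is decreasing, and $U(F(h))=h+1-e^{-h}$. Since $1/\psi(F(h))=1+e^h$,

$$e^{U-1}\le1/\psi\le e^{U-1}+2,\qquad\psi(x)\asymp\frac1{1+x}\quad(x\ge0).\tag{5}$$

Fix a sample in group $(c,s)$ and drop its index. Put $x_1=F(H)$, $x_2=\rho F(Z)$ and $p=-b$. Primes on these variables denote $d/d\theta$. Both $\log\varphi$ and $\log\varphi'$ are 1-Lipschitz. Hence, wherever (3) holds,

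$$x_j'=e^{\pm\delta}\Delta,\qquad|\Delta-p-sa_c|\le2\delta,\qquad p'=-e^{\pm\delta}\big[\psi(x_1)+\psi(x_2/\rho)\big].\tag{6}$$

Also, $P\ge1/3$ if some $x_j\ge0$, and $2-P\ge1/3$ if some $x_j\le0$. Finally,

$$P\le C/(1+r)\quad\text{if }x_1,x_2\le-r\le0.\tag{7}$$

**Kamke's comparison theorem** (Walter, 1970). Let $\Phi(\theta,y)$ be continuous and locally Lipschitz in $y$, with each component nondecreasing in the other coordinates of $y$. If $y'\le\Phi(\theta,y)$, $\bar y'=\Phi(\theta,\bar y)$ and $y(0)\le\bar y(0)$, then $y\le\bar y$. The same holds with all inequalities reversed.

**Tails.** Fix $\beta>1$. Gaussian tail estimates give

$$\mathbb P(\tau_i>r)\asymp r^{-1/\beta}(1+\log r)^{-1/2}\qquad(r\ge1).\tag{8}$$

In particular, $N\,\mathbb P(\tau_i>r\tau_*)\asymp r^{-1/\beta}$ for fixed $r>0$ and large $N$. Let $\Sigma=\sum_i(\tau_i/\tau_*)^{1-\nu}$. We claim that

$$\Sigma=O_{\mathbb P}(1),\qquad\liminf_N\mathbb P(\Sigma\le\zeta)>0\quad\text{for every }\zeta>0.\tag{9}$$

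Choose $q\in(1/\beta,1-\nu)$. By (8), $N\,\mathbb P(\tau_i>r\tau_*)\le Cr^{-q}$ for all $r\le1$. So the terms with $\tau_i\le r\tau_*$ contribute at most $Cr^{1-\nu-q}$ to $\mathbb E\Sigma$ when $r\le1$, and $O(1)$ for any fixed $r$. Together with $\max_i\tau_i=O_{\mathbb P}(\tau_*)$, this proves the first claim.

For the second, fix a small $r$. The event $\{\max_i\tau_i\le r\tau_*\}$ has probability bounded below, and conditionally on it $\Sigma$ has mean at most $\zeta/2$. Markov's inequality finishes the proof.

## B Proofs of the Lemmas

### B.1 Proof of Lemma 5.1

Only the components of the weights in the span of $\mu_\pm,\xi_1,\dots,\xi_N$ move. Let $Q,K\in\mathbb R^{(N+2)\times m_k}$ represent these components of $W_Q,W_K$ in an orthonormal basis. Put $W=QK^\top$, $Y=\binom QK$ and $\omega=m_k\sigma_k^2=\Gamma^2/(2\rho)$.

Gaussian concentration gives, with high probability,

$$|\langle\xi_i,\xi_j\rangle-\mathbf 1_{i=j}|\le\Lambda/\sqrt d,\qquad|\langle\xi_i,\mu_c\rangle|\le\Lambda\sqrt{\rho/d},\qquad|\langle u(0),\mu_c\rangle|\le\Lambda\sqrt{\beta\rho},$$

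$$\|u(0)\|=\sqrt{\beta d}\,(1+O(\Lambda/\sqrt d)),\qquad|v_i|=O(\sqrt\Lambda),\qquad\|Y(0)Y(0)^\top/\omega-I\|\le\delta_0:=C\sqrt{N/m_k}.$$

Condition 4 gives $\omega\delta_0\le CN^{-3/2}$. Differentiating the loss yields the exact identities

$$u=u(0)+\sum_c\frac{c\,a_c}\rho\mu_c+\sum_iy_i(b_i+v_i)\xi_i,\qquad\dot Q=\frac{GK}{2\omega},\qquad\dot K=\frac{G^\top Q}{2\omega},\tag{10}$$

where $G=\dot{\widehat W}$ and $\widehat W=\sum_i(H_i\mu_i/\rho+Z_i\xi_i)k_i^\top$.

Work up to the first failure of

$$|a_c|,|b_i|\le\Gamma\Lambda^2,\qquad|H_i|,|Z_i|\le\Lambda^2,\qquad\|W-\widehat W\|\le1.$$

We prove (3) on this interval and strictly improve each bound, so that no failure occurs by $T_{\max}$.

*Values.* Taking inner products in (10), the first two errors in (3) are $O(\Lambda^3/N+\Lambda^3\sqrt\rho)\le\delta$.

*Logits.* We use a form of the balancedness law (Du et al., 2018). Let $\Psi$ be the fundamental matrix of the linear equation for $Y$ in (10), so that $Y(t)=\Psi(t)Y(0)$. With $\mathcal J=\mathrm{diag}(I,-I)$, differentiation shows that $\Psi^\top\mathcal J\Psi=\mathcal J$. Hence $B=\Psi\Psi^\top$ satisfies $B\mathcal JB=\mathcal J$, and its blocks obey

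$$B_{11}^2=I+B_{12}B_{12}^\top,\qquad B_{22}^2=I+B_{12}^\top B_{12}.$$

Also $\|YY^\top/\omega-B\|\le\delta_0\|B\|\le\delta_0(1+2\|B_{12}\|)$. Thus $\|B_{12}\|\le2(\|W\|/\omega+\delta_0)$. As $\|W\|\le CN\Lambda^2/\sqrt\rho=o(\omega)$, it follows that

$$\|QQ^\top/\omega-I\|+\|KK^\top/\omega-I\|\le C(\delta_0+\|W\|^2/\omega^2).$$

Since $\varphi'(x)\le\varphi(-x)$, we have

$$\int\|G\|\,dt\le\frac C\rho\sum_i\int|\Delta_i|\,db_i\le CN\omega\Lambda^4 .$$

Integrating $\dot W=(GKK^\top+QQ^\top G)/(2\omega)$ now gives

$$\|W-\widehat W\|\le C\big(N^{-3/2}+N^{-1/2}\Lambda^4+N^3\Lambda^8/\Gamma^2\big)=O(N^{-1/3}).$$

Next, $\langle k_i,k_j\rangle=\mathbf 1_{i=j}+O(\rho+\Lambda/\sqrt d)$ and $|\langle\xi_i,\mu_j\rangle|/\rho\le\Lambda/N^3$. So $\mu_i^\top\widehat Wk_i-H_i$ and $\xi_i^\top\widehat Wk_i-Z_i$ are $O(N\rho\Lambda^2+N^{-1})=O(\Lambda^{-4})$. This proves (3).

By (6), $|F(H_i)|$ and $|F(Z_i)|$ are at most $N^{O(1)}$. Hence $|H_i|,|Z_i|=O(\Lambda)$.

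*Bound on $a_c$.* When $P_i<1$, we have $\dot J_i\le\dot b_i$. Such times contribute at most $2N\rho\Gamma\Lambda^2\le\Gamma$ to any pull.

If $a_c\ge(M+3)\Gamma\Lambda$, a clean sample of class $c$ with $P_i\ge1$ has $m_i\ge(M+2)\Lambda$, by (1) and $b_i\ge-\Lambda$. Such times contribute at most 1 in total. Therefore $a_c\le\bar a:=(M+5)\Gamma\Lambda$. The same argument for flipped samples gives $a_c\ge-\bar a$.

*Bound on $b_i$.* The quantity $E=U(x_1)+\rho U(x_2/\rho)$ is at most $C\Lambda^2$, and (6) gives $dE=e^{\pm2\delta}\Delta_i\,db_i$. Once the increasing function $b_i$ reaches $2\bar a$, we have $\Delta_i\le-\bar a/2$. So $E<0$ whenever $b_i\ge3\bar a$. Then some $x_j<0$, and $2-P_i\ge1/3$.

If $b_i\ge12\bar a$, equation (1) now gives $m_i\ge M\Lambda$ and $\dot b_i\le4N^{-M}$. Hence $b_i\le12\bar a+4$. ∎

### B.2 Proof of Lemma 5.2

(a) By Lemma 5.1, all four pulls are $O(\Gamma\Lambda)$. Then (2) gives $\sum_i\theta_i=O(\Gamma\Lambda/\rho)$. We have $\ell(m_i)\le(1+|m_i|)g_i=O(\Lambda)g_i$, and the loss is nonincreasing. Thus

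$$tL_S(t)\le\int_0^tL_S\le\frac{C\Gamma\Lambda^2}{N\rho}\le\frac\Gamma\rho .$$

If $L_S\le N^{-2}$, then each $\ell(m_i)\le1/N$, so $m_i\ge\Lambda/2$.

(b) By (10), $\|u-u(0)\|=o(\sqrt d)$. The component of $u$ orthogonal to the training span is constant, and has norm at least $\sqrt{\beta d}/2$ with high probability.

Split a test noise token as $\xi_\parallel+\xi_\perp$ along this span. Its logit $\xi^\top W_QW_K^\top(\mu_c-\xi)$ has four terms.

- The term within the span is at most $\|\xi_\parallel\|\,\|W\|\,\|\mu_c-\xi_\parallel\|=O_{\mathbb P}(N^{3/2}\Lambda^2/\sqrt d)$.
- Given the data and $\xi$, the vectors $W_Q^\top\xi_\perp$ and $W_K^\top\xi_\perp$ are constant Gaussian vectors, independent of each other and of $Y$. Their inner product is $O_{\mathbb P}(\sigma_k^2\sqrt{m_k})$.
- The rows of $Y(t)$ stay in the row space of $Y(0)$, which has dimension $2N+4$. The two mixed terms are therefore $O_{\mathbb P}(\sigma_k\sqrt{N\omega})=O_{\mathbb P}(N^{-3/2})$.

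These bounds are uniform in $t$ and tend to zero. By Markov's inequality, with high probability over training, the noise query gives the signal a weight in $[1/3,2/3]$ for a $1-o(1)$ fraction of test points. This implies the claim on $P$.

(c) We have $\Gamma f=P\langle u,\mu_c\rangle+(2-P)\langle u,\xi\rangle$. The variable $\langle u,\xi\rangle\sim\mathcal N(0,\|u\|^2/d)$ is independent of the labels. When $P\in[1/3,5/3]$, either inner product decides the sign of $f$ once its magnitude exceeds five times the other's. The claims follow from (b) and (3). ∎

### B.3 Proof of Lemma 5.3

Let $h_\pm(r)=r\pm2\delta|r|$. Both functions are increasing.

(a) While $p\ge-2\Lambda$, the margin is at most $o(1)$, so $g\ge1/2$ and $t\le2\theta$. Once $p<-2\Lambda$, we have $\Delta\le-\Lambda$. By (6) and Kamke's theorem, $(x_1,p)\le(\bar x,\bar p)$, where

$$\bar x'=h_+\big(\max\{\bar p+A(2\theta)+2\delta,-\Lambda\}\big),\qquad\bar p'=-e^{-\delta}\psi(\bar x),\qquad(\bar x,\bar p)(0)=(0,v).$$

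Integration gives $x_2\le\bar x$ as well.

Let $\vartheta(r)$ be the clock time at which $\bar p=r$, for $r\in[-\Lambda,v]$. Dividing the two equations and using $\delta\Lambda^2=o(1)$, at that time

$$U(\bar x)=\frac{v^2-r^2}2+I(r)+o(1),\qquad I(r)=\eta\int_r^v\min\{1,2\vartheta(y)/\tau_0\}^\nu\,dy .$$

By (5),

$$\vartheta(r)\le(1+o(1))\int_r^ve^{(v^2-y^2)/2-1+I(y)}\,dy+O(\Lambda).\tag{11}$$

Suppose $v>0$ and $r\ge0$. As long as $I\le1/2$, inequality (11) and the Gaussian tail bound give

$$\vartheta(r)\le\tau(v)e^{-r^2/2}+O(\Lambda).\tag{12}$$

Since $\tau(v)\le\tau_0$ and $\tau_0\ge N$, substituting (12) into $I$ gives $I=O(\eta)$. For small $\eta_0$ this is below $1/2$, so (12) holds on all of $[0,v]$. This proves the second claim.

For $r<0$ we have $I(r)\le O(\eta)+\eta|r|$, so (11) gives

$$\vartheta(-\Lambda)\le(1+O(\eta)+o(1))\tau(v)+O(\Lambda).$$

If $v\le0$, the integrand in (11) is bounded, and the same estimate holds.

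At time $\vartheta(-\Lambda)$ we have $U(\bar x)<0$, so $x_1,x_2<0$ and $p\le-\Lambda$. From then on $x_j'\le-1$. By (7), the remaining increase of $J$ is $O(\log T_{\max})=O(\Lambda)$. Before then, $J\le2\theta$. This proves (a).

(b) We keep $A$ general for later use. If $sa_c\ge-A(2\theta)$ and $0<v\le v_i$, Kamke's theorem gives $(x_1,x_2,p)\ge(\underline x,\underline x,\underline p)$, where

$$\underline x'=h_-\big(\underline p-A(2\theta)-2\delta\big),\qquad\underline p'=-e^\delta\big[\psi(\underline x)+\psi(\underline x/\rho)\big],\qquad(\underline x,\underline p)(0)=(0,v).\tag{13}$$

Define $\vartheta$ and $I$ from this system as before. When $\underline p=r\in[-\Lambda,v]$,

$$V:=U(\underline x)+\rho U(\underline x/\rho)=\frac{v^2-r^2}2-I(r)+o(1).$$

If $V\ge1$, then $\underline x\ge1$ and $\log\underline x=O(\Lambda)$. By (5), $\psi(\underline x/\rho)=O(\rho)\psi(\underline x)$ and $\rho U(\underline x/\rho)=o(1)$. Hence

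$$|d\vartheta/dr|\ge(1-o(1))\,e^{V-1}\qquad\text{whenever }V\ge1.\tag{14}$$

Now take $\eta=0$ and $v=v_i$. If $v_i<\sqrt{\log\Lambda}$, then $\tau_i=O(\Lambda)$ and the claim is empty. Otherwise (14) applies for $|r|\le v-1$. Crossing this interval takes clock time at least $(1-o(1))\tau_i$, and until then $p\ge-v\ge-\Lambda$. ∎

### B.4 Proof of Lemma 5.4

As long as $D_{c,s}\le A$, we have $sa_c\le A$. Lemma 5.3(a) and $J_i\le4t$ give

$$J_i\le4\min\{t,\tau_i\}+O(\Lambda)\le4\tau_i^{1-\nu}\min\{t,\tau_0\}^\nu+O(\Lambda).$$

Summing yields $D_{c,s}\le\frac\eta2\min\{1,t/\tau_0\}^\nu+O(\Lambda^{-5})<A(t)$. The bound therefore never fails. ∎

### B.5 Proof of Lemma 5.5

We first check that $sa_c\ge-A(2\theta)$ while $p\ge-2\Lambda$. This is immediate under the first alternative. Under the second, $sa_c\ge-A(t)$, and $t\le2\theta$ until $sa_c$ first reaches 1. After that, $sa_c\ge0$, because the opposing pull is at most 1.

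Use (13) with $\tau(v)=\tau_0$. We have $U(\underline x)\le V$ when $\underline x\ge0$, and $1/\psi(\underline x)\le2$ otherwise. So (12) also holds for this system, and $I(0)=O(\eta)\le1/2$.

Thus $V\ge v^2/2-2$ for $r\in[0,1]$. By (14) and (5), at clock time $\theta_0=\vartheta(0)$,

$$\theta_0\ge\tau_0/C,\qquad x_1,x_2\ge\tau_0/C,\qquad p\ge0 .$$

For $\theta\ge\theta_0$, as long as $p\ge-1$, identity (2) gives

$$sa_c\ge\rho J_i-\bar D\ge2\rho\theta-1-\bar D .$$

For large $C_1$, this implies $\Delta\ge\rho\theta$, and so $x_j\ge\tau_0/C+\rho(\theta-\theta_0)^2/4$. By (5) and (6), the further decrease of $p$ is at most

$$C\int_0^\infty\frac{d\theta}{\tau_0+\rho\theta^2}\le\frac{C'}{\sqrt{\rho\tau_0}}<1 .$$

Hence $p$ never reaches $-1$. ∎

## C Benign Overfitting: Proof of Theorem 4.2

Write $\bar\tau(t)=\mathbb E\min\{t,\tau_i\}$.

### C.1 Stage I

As long as $|a_c|\le\delta$, Lemma 5.3(a) with $\eta=0$ applies to all of class $c$. For $t\le T_1$ it gives

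$$|a_c|\le4\rho\sum_i\min\{T_1,\tau_i\}+O(\Lambda^{-5}).$$

By (8), the right side has mean $O(N\rho T_1^{1-1/\beta}+\Lambda^{-5})=O(\Lambda^{-4})$. It is therefore below $\delta$ with high probability. So $|a_c|\le\delta$ up to $T_1$, and Lemma 5.2 gives error $1/2+o(1)$.

### C.2 Stage II

Fix a class $c$. Set $a_*=\min\{\Lambda^2,\sqrt\kappa\}\to\infty$ and $\tau_0=\tau_*\kappa^{-1/4}$. Then $\rho\tau_0=\kappa^{3/4}$, and (8) gives $N\,\mathbb P(\tau_i>\tau_0)\to\infty$.

*Concentration.* For a group of positive probability, let $n(r)$ count its samples with $\tau_i>r$. The ratio $n(r)/\mathbb En(r)$ is a martingale in $r$, with variance at most $1/\mathbb En(\tau_0)=o(1)$ at $r=\tau_0$. By Doob's inequality, with high probability it is $1+o(1)$ uniformly on $[0,\tau_0]$. Integrating in $r$, for all $t\le\tau_0$,

$$\sum_{(c,+)}\min\{t,\tau_i\}=\frac{1-\alpha+o(1)}2N\bar\tau(t),\qquad\sum_{(c,-)}\min\{t,\tau_i\}=\frac{\alpha+o(1)}2N\bar\tau(t).\tag{15}$$

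By (9), also $\rho\sum_i\tau_i\le\kappa\Sigma^{1/(1-\nu)}\le\kappa^2$ with high probability.

*The clean samples lead.* Work on $[0,\tau_0]$ until $a_c$ leaves $(-\delta,a_*)$, and use Lemma 5.3 with $A\equiv\delta$.

A flipped sample has $m_i\ge-o(1)$, so $\theta_i\le(1+o(1))t$. Part (a) gives

$$J_i\le(2+o(1))\min\{t,\tau_i\}+O(\Lambda).$$

A clean sample has $g_i=1+o(1)$ while $b_i\le\Lambda$. Part (b), identity (2) and the monotonicity of $J_i$ give

$$J_i\ge(2-o(1))\min\{t,\tau_i\}-O(\Lambda).$$

With (15), we obtain

$$a_c\ge(1-2\alpha-o(1))N\rho\,\bar\tau(t)-O(\Lambda^{-5}),\qquad D_{c,-}\le N\rho\,\bar\tau(t)+o(1).$$

So $a_c$ cannot exit at $-\delta$. By (8),

$$N\rho\,\bar\tau(\tau_0)\ge\kappa^{3/4}\gg a_*,\qquad N\rho\,\bar\tau(T_2)\ge\Lambda^{5/2}/C\gg a_* .$$

Thus $a_c$ reaches $a_*$ at a time $t_1\le\min\{\tau_0,T_2\}$, and $D_{c,-}(t_1)=O(a_*)$.

*The flipped samples are released.* Continue while $a_c\ge a_*/2$. For a flipped sample, put $e_i=(p_i-\sqrt{a_*})_+$. The second claim of Lemma 5.3(a) gives

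$$\int e_i\,d\theta_i\le\tau_ie^{-a_*/2}+O(\Lambda^2).$$

Before $t_1$, we have $x_j'\le2e_i+4\sqrt{a_*}$, and the clock time spent with $x_j>0$ is at most $3J_i(t_1)$. After $t_1$, we have $x_j'\le2e_i-a_*/4$. Therefore

$$x_j\le R_i-\frac{a_*}4\big(\theta_i-\theta_i(t_1)\big),\qquad R_i=12\sqrt{a_*}\,J_i(t_1)+2\tau_ie^{-a_*/2}+O(\Lambda^2).$$

By (7), $J_i-J_i(t_1)\le8R_i/a_*+O(\Lambda)$. Summing over the flipped group,

$$D_{c,-}(t)-D_{c,-}(t_1)\le C\big(\sqrt{a_*}+\kappa^2e^{-a_*/2}+N\rho\Lambda^2\big)=O(\sqrt{a_*}),$$

where we used $\kappa\le N^\beta$. Since $D_{c,+}$ is nondecreasing, $a_c$ never falls to $a_*/2$. Lemma 5.2(c) gives error $\alpha+o(1)$ for $t\ge T_2$.

### C.3 Stage III

Stage II shows that $a_c\ge-\delta$ and $D_{c,-}=O(a_*)$ throughout. Lemma 5.2(a) therefore gives $L_S\le\epsilon$ for $t\ge T_3$.

Each class contains a clean sample with $\tau_i\ge\tau_0$, and $\rho\tau_0\gg a_*$. By Lemma 5.5 this sample is an anchor, so (4) gives $a_c\ge\Gamma\Lambda/5$.

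A test point now always has $\hat yf\ge-2|\langle u,\xi\rangle|/\Gamma$. By Lemma 5.2(b), with probability $1-o(1)$ it has $\hat yf\ge\Lambda/16-2|\langle u,\xi\rangle|/\Gamma$. As $\ell$ is 1-Lipschitz and $\mathbb E|\langle u,\xi\rangle|=O(1)$, we get $L_{\mathcal D}=o(1)$. ∎

## D Harmful Overfitting: Proof of Theorem 4.3

*Case $\beta>1$ and $\kappa\to0$.* Take $\tau_0=\tau_*/\sqrt\kappa$ and $\eta=\kappa^{1/4}$. By (9), with high probability $\max_i\tau_i\le\tau_0$ and

$$8\rho\tau_0^\nu\sum_i\tau_i^{1-\nu}=8\kappa^{1-\nu/2}\Sigma\le\eta .$$

By Lemma 5.4, all four pulls are $o(1)$.

*Case $\beta\le1$.* Here $\mathbb P(\tau_i>r)\le1/r$ for $r\ge1$. Truncation at $N\Lambda$ and Markov's inequality give $\sum_i\tau_i\le N\Lambda^2$ with high probability. As long as $|a_c|\le\delta$, Lemma 5.3(a) bounds both pulls of class $c$ by $O(N\rho\Lambda^2)=o(\delta)$. This bound therefore holds throughout.

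In both cases, Lemma 5.2(a) gives $L_S\le\epsilon$ for $t\ge T_3$. Also $\mathbb E|f|=O(1/\Gamma)$, so $L_{\mathcal D}=\log2+o(1)$. If $\beta$ is bounded away from zero, Lemma 5.2(b,c) gives error $1/2+o(1)$.

It remains to treat $\beta\le1$ with $N\|\mu\|^4\le\sigma_p^4d$, that is, $N\rho^2d\le1$. For $t\ge T_3$, all margins are at least $\Lambda/2$ and $|a_c|\le\delta$, so every $b_i\ge\Gamma$. The noise Gram matrix has norm at most 2. Hence $\|u\|\ge\|b\|/C\ge\Gamma\sqrt N/C$, where $b=(b_i)_i$. From (10),

$$|\langle u,\mu_c\rangle|\le\Lambda\sqrt{\beta\rho}+CN\rho\Lambda^2+2\|b\|\Lambda\sqrt{N\rho/d}.$$

Using also $\|u\|\ge\sqrt{\beta d}/2$, we obtain

$$\frac{|\langle u,\mu_c\rangle|\sqrt d}{\|u\|}\le C\Big(\Lambda\sqrt\rho+\frac{\Lambda^2\sqrt{N\rho^2d}}\Gamma+\Lambda\sqrt{N\rho}\Big)=o(1).$$

Lemma 5.2(c) completes the proof. ∎

## E The Critical Line: Proof of Theorem 4.4

*Error near $1/2$.* Take $\tau_0=\tau_*$ and a small fixed $\eta>0$. By (9), the event $\Sigma\le\min\{1,\eta/(8\kappa)\}$ has probability bounded below. On it, Lemma 5.4 bounds all pulls by $\delta+\eta$. Lemma 5.2 then gives convergence and error $1/2+O(\eta)+o(1)$. Choose $\eta$ small in terms of $\zeta$.

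*Error $\alpha$ or $1-\alpha$.* Fix $s\in\{\pm1\}$. Take $\eta=\eta_0$ and $\tau_0=R\tau_*$, where $R\ge1$ is a constant with $R\kappa\ge2C_1$. For an ordered pair $i\ne j$, consider the event that:

- sample $i$ lies in group $(+,s)$ and sample $j$ lies in group $(-,s)$;
- $\tau_i,\tau_j\ge\tau_0$;
- the other samples contribute at most $\min\{1/2,\ \eta_0/(8\kappa R^\nu)\}$ to $\Sigma$.

These $N(N-1)$ events are disjoint. By independence, (8), (9) and $\alpha>0$, each has probability $\Omega(N^{-2})$. Their union thus has probability bounded below, even after intersection with the high-probability event of Section 5.

On this union, Lemma 5.4 gives $D_{c,-s}\le A\le1$ in both classes. Lemma 5.2(a) gives convergence, and Lemma 5.5 shows that $i$ and $j$ are anchors. By (4), $sa_c\ge\Gamma\Lambda/5$ in both classes for $t\ge T_3$.

By Lemma 5.2(c), the error is $\alpha+o(1)$ when the two anchors are clean ($s=1$), and $1-\alpha-o(1)$ when they are mislabeled ($s=-1$). ∎
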